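# Degrees of Freedom of Composite Absolute Penalties through a Finite List of Affine Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Composite Absolute Penalties (CAP) were introduced by Zhao, Rocha and Yu (2006) to build groups and hierarchies into regularized regression. For penalties made of $L_1$ and $L_\infty$ norms, their main theorem says that the fit is a Lipschitz function of the response, and that the number of free parameters in the estimate is unbiased for its degrees of freedom.

The hard step in existing proofs is a stability result: for almost every response, an active set or a face of a polyhedron survives small perturbations. We show that this step can be omitted. A single optimality inequality implies that the fit is continuous and that its value is always given by one of finitely many affine maps. Wherever those maps take distinct values, continuity prevents the fit from switching between them. Stein's identity then gives the theorem.

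The proof uses no duality, regularization path, normal cones or matrix inversion. It treats one group, disjoint groups and overlapping groups together, for any design matrix. It also supplies a term missing from the printed one-group formula.

## 1 Introduction

An information criterion can replace cross-validation in tuning a penalized regression, provided the degrees of freedom of the fit can be estimated. For the Lasso with a full-rank design, Zou et al. (2007) showed that counting the nonzero coefficients gives an unbiased estimate.

Zhao et al. (2006, 2009) carried this result over to the CAP family. The first three theorems of their 2006 paper come down to polar coordinates, a partial derivative and the triangle inequality. We take the fourth, on degrees of freedom, as its main theorem. For $L_\infty$-penalized least squares, it asserts that the fit is uniformly Lipschitz and that

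$$\mathrm{df}(\lambda)=E|\mathcal U_\lambda|+1,$$

where $\mathcal U_\lambda$ indexes the coefficients whose absolute value is below the maximum. The "$+1$" must be dropped when the estimate is zero, as the authors' own formula for disjoint groups indicates. Their proof imports three facts about the Lasso path by duality, and the extension to disjoint groups is only outlined.

The contribution of this paper is a short and complete proof of both statements. The formulas are known, and there are three main routes to results of this kind.

The first route shows that the active set is locally constant in the response. This is delicate: Dossal et al. (2013) found that excluding breakpoints of the path, as Zou et al. do, does not suffice. They and Tibshirani and Taylor (2012) construct other exceptional sets, build a candidate solution at each nearby response, and verify its optimality conditions. A further argument compares the different solutions at one response.

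The second route uses the fact that projection onto a polyhedron is, near almost every point, projection onto the affine hull of one face (Meyer and Woodroofe, 2000; Kato, 2009; Tibshirani and Taylor, 2012, Lemma 2). For a penalized fit, the projection is the residual. One must therefore prove the projection lemma and then translate a face of the dual polyhedron back into coefficients. Chen et al. (2020, Section 6.2) instead reach the grouped $L_\infty$ penalty through auxiliary variables and a more general local projection lemma. Minami (2020) obtains counting formulas for submodular penalties, a class that includes overlapping groups.

The third route, due to Vaiter et al. (2017), combines sensitivity analysis for partly smooth functions with o-minimal geometry. It also covers curved penalties, which we do not.

Each route determines how solutions or faces behave as the response moves. Our proof never examines which solution occurs at a nearby response. It uses only that some solution occurs, and that every solution puts the fit on a fixed finite list of affine maps.

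The ingredients are classical. The Lipschitz bound is Moreau's (1965) argument for proximal maps. The affine formula is the analogue of equation (21) of Tibshirani and Taylor (2012). The principle that a continuous selection cannot jump between separated branches is standard in piecewise smooth analysis (Scholtes, 2012). The kernel perturbation in our last step appears in Dossal et al. (2013). To our knowledge, the new point is that the selection principle replaces both the stability argument and the comparison of solutions.

Section 2 defines the estimates and their patterns, Section 3 states the results, and Section 4 discusses the argument. Appendix A proves the theorem, and Appendix B counts the free parameters.

## 2 The $L_1$–$L_\infty$ CAP Family

This section sets up the problem and records the one special property of the penalty that we need.

### 2.1 Definition of the estimates

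Let $\mathcal G_1,\dots,\mathcal G_K$ be nonempty, possibly overlapping groups that cover $\{1,\dots,p\}$. Fix any $X\in\mathbb R^{n\times p}$ and $\lambda\ge0$. A *solution at* $y\in\mathbb R^n$ is a minimizer over $b\in\mathbb R^p$ of

$$\tfrac12\|y-Xb\|^2+\lambda T(b),\qquad T(b)=\sum_{k=1}^K\|b_{\mathcal G_k}\|_\infty. \tag{1}$$

Solutions exist: the objective is coercive if $\lambda>0$, and the problem is ordinary least squares if $\lambda=0$. We write $\hat\beta(y)$ for a chosen solution and $\hat\mu(y)=X\hat\beta(y)$ for the fit. For $Y\sim\mathcal N(\theta,\sigma^2I)$, with $\theta$ arbitrary and $\sigma>0$, the degrees of freedom are

$$\mathrm{df}(\lambda)=\sigma^{-2}\sum_{i=1}^n\mathrm{cov}\big(\hat\mu_i(Y),Y_i\big).$$

### 2.2 Patterns and free directions

The $k$-th group norm is the maximum of $a'b$ over the finite set $D_k=\{\pm e_j:j\in\mathcal G_k\}$. The *pattern* $S=(S_1,\dots,S_K)$ of $b$ records where these maxima are attained:

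$$S_k=\{a\in D_k:\ a'b=\|b_{\mathcal G_k}\|_\infty\}.$$

There are finitely many patterns. The *free directions* of $S$ are those that preserve its ties:

$$V_S=\{v\in\mathbb R^p:\ a'v=\tilde a'v\ \text{ for all } k \text{ and all } a,\tilde a\in S_k\}.$$

This is the subspace that Vaiter et al. (2017) call $T_\beta$. For $v\in V_S$, put $\ell_S(v)=\sum_k a_k'v$, where the choice of $a_k\in S_k$ does not matter. Let $P_S$ be the orthogonal projection onto $XV_S$.

**Lemma 1** *If $b$ has pattern $S$, then $b\in V_S$, and each $v\in V_S$ satisfies*

$$T(b+tv)=T(b)+t\,\ell_S(v)\qquad\text{for all sufficiently small }|t|.$$

## 3 Degrees of freedom for CAP penalties

We first state one theorem for all groupings, and then read off the counting formulas.

Call a solution *extreme* if it is not the midpoint of two distinct solutions at the same response. In particular, a unique solution is extreme.

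**Theorem 1** *For every design, every grouping and every $\lambda\ge0$:*

*(a) All solutions at $y$ have the same fit, and $\|\hat\mu(z)-\hat\mu(y)\|\le\|z-y\|$ for all $y,z$.*

*(b) There is a finite union $\mathcal K$ of proper affine subspaces of $\mathbb R^n$ with the following property. If $y\notin\mathcal K$ and $S$ is the pattern of any solution at $y$, then $\hat\mu(z)=\hat\mu(y)+P_S(z-y)$ for all $z$ near $y$.*

*(c) If $S(y)$ is the pattern of any chosen solution at $y$, then $\mathrm{df}(\lambda)=E\big[\dim XV_{S(Y)}\big]$.*

*(d) If $S$ is the pattern of an extreme solution, then $\dim XV_S=\dim V_S$.*

For the three corollaries, assume that $\lambda>0$ or that $X$ has full column rank, and take $\hat\beta$ to be extreme. Under full column rank, which Zhao et al. use when they invert $X'X$, the solution is unique by (a), so there is nothing to choose. For other designs and $\lambda>0$, the solution set is compact, and any solution of largest Euclidean norm is extreme. In the remaining case the fit is ordinary least squares, with $\mathrm{df}(0)=\mathrm{rank}\,X$.

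**The count for a single $L_\infty$ norm:** Let $K=1$ and $\mathcal U_\lambda=\{j:|\hat\beta_j|<\|\hat\beta\|_\infty\}$.

**Corollary 1 (Theorem 4 of Zhao et al., 2006, corrected at zero)** *The $L_\infty$-penalized fit is 1-Lipschitz, and*

$$\mathrm{df}(\lambda)=E|\mathcal U_\lambda|+P(\hat\beta\ne0)=E|\mathcal U_\lambda|+1-P\big(\|X'Y\|_1\le\lambda\big).$$

Thus the printed count $|\mathcal U_\lambda|+1$ applies whenever $\hat\beta\neq0$. The correction cannot be avoided. For $n=p=1$ and $X=1$, the fit is soft thresholding and $\mathcal U_\lambda$ is always empty. Its degrees of freedom are $P(|Y|>\lambda)$, which is less than 1 for every $\lambda>0$.

For a rank-deficient design, some rule for choosing the solution is also necessary. Take $X=(1\ \ 0)$ and $y>\lambda>0$. The solutions are $(y-\lambda,t)$ with $|t|\le y-\lambda$, and the fit has slope 1. The count is 1 at the two extreme solutions and 2 at all others.

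**The count for disjoint groups:** Define the active groups and their unrestricted indices by

$$\mathcal A_\lambda=\{k:\hat\beta_{\mathcal G_k}\ne0\},\qquad \mathcal U_{k,\lambda}=\{j\in\mathcal G_k:|\hat\beta_j|<\|\hat\beta_{\mathcal G_k}\|_\infty\}.$$

The formula in Section 4 of Zhao et al. (2006) holds as printed.

**Corollary 2** *If the groups are disjoint, then*

$$\mathrm{df}(\lambda)=E\Big[\,|\mathcal A_\lambda|+\sum_{k\in\mathcal A_\lambda}|\mathcal U_{k,\lambda}|\,\Big].$$

**The count for overlapping groups:** Put $\mathcal R_{k,\lambda}=\mathcal G_k\setminus\mathcal U_{k,\lambda}$ for $k=1,\dots,K$. Join two active groups when their sets $\mathcal R_{k,\lambda}$ intersect, and let $m_\lambda$ be the number of connected components of the resulting graph. Let $u_\lambda$ be the number of indices that lie in none of $\mathcal R_{1,\lambda},\dots,\mathcal R_{K,\lambda}$.

**Corollary 3** *For any grouping, $\mathrm{df}(\lambda)=E[m_\lambda+u_\lambda]$.*

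This is a count of the kind obtained by Minami (2020). It covers the hierarchical wavelet and ANOVA penalties of Zhao et al. when all group norms are $L_\infty$.

## 4 Discussion

The saving comes from the choice of exceptional set. Earlier arguments describe the responses at which an active set or face can change, and then prove that it does not change elsewhere. We discard every response at which two different maps on the list agree. This set may be larger than necessary, but it is plainly null, and continuity alone determines the local fit outside it.

Because the list consists of maps, two patterns that give the same map never need to be told apart. This is why degenerate designs and multiple solutions require no separate treatment in parts (a) to (c). The chosen solution may even be discontinuous at every point of an open set.

The proof of Theorem 1 uses only that the sets $D_k$ are finite and nonempty and that solutions exist. It therefore also applies to weighted groups and to the generalized Lasso. It does not cover group norms $L_\gamma$ with $1<\gamma<\infty$, whose fits are in general not piecewise affine.

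## A Appendix: DFs for $L_1$–$L_\infty$ CAP regression

The only outside result we use is Stein's (1981) identity: if $g:\mathbb R^n\to\mathbb R$ is Lipschitz and $Y\sim\mathcal N(\theta,\sigma^2I)$, then

$$\mathrm{cov}\big(g(Y),Y_i\big)=\sigma^2E\big[\partial_i g(Y)\big]. \tag{2}$$

This is integration by parts in $y_i$. The function $g$ is absolutely continuous on each line and grows at most linearly, so the boundary terms vanish.

**Proof of Lemma 1:** That $b\in V_S$ is immediate from the definitions. For small $|t|$, the maximum of $a'(b+tv)$ over $D_k$ is still attained in $S_k$, since the finitely many other values are strictly smaller at $t=0$. Every $a\in S_k$ gives the same value $\|b_{\mathcal G_k}\|_\infty+t\,a_k'v$. Sum over $k$. □

**Proof of Theorem 1:** Let $b$ be a solution at $y$. For $v\in\mathbb R^p$ and $0<t\le1$, comparing $b$ with $b+tv$ in (1) and using the convexity of $T$ gives

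$$0\le -t\,(y-Xb)'Xv+\tfrac12t^2\|Xv\|^2+\lambda t\,[T(b+v)-T(b)].$$

Divide by $t$ and let $t\downarrow0$:

$$(y-Xb)'Xv\le\lambda\,[T(b+v)-T(b)]\qquad\text{for all }v\in\mathbb R^p. \tag{3}$$

*(a)* Let $\tilde b$ be a solution at $z$, and put $d=X\tilde b-Xb$. Apply (3) at $(y,b)$ with $v=\tilde b-b$, and at $(z,\tilde b)$ with $v=b-\tilde b$. On adding, the penalties cancel and leave $\|d\|^2\le(z-y)'d$. Hence $\|d\|\le\|z-y\|$. Taking $z=y$ shows that the fit is unique.

*(b)* Let $S$ be the pattern of $b$, and let $v\in V_S$. Applying (3) to $\pm tv$ for small $t>0$ and using Lemma 1, we get

$$(y-Xb)'Xv=\lambda\,\ell_S(v)\qquad\text{for all }v\in V_S. \tag{4}$$

The projection of a vector onto $XV_S$ is determined by its inner products with the elements of $XV_S$. By (4), the vector $c_S=P_S(y-Xb)$ therefore depends on $(y,b)$ only through $S$. Since $Xb\in XV_S$,

$$\hat\mu(y)=P_Sy-c_S. \tag{5}$$

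Let $\mathcal F$ be the finite set of affine maps $f_S(z)=P_Sz-c_S$, where $S$ ranges over the patterns of all solutions at all responses. By (5), at every point $\hat\mu$ agrees with some member of $\mathcal F$. Define

$$\mathcal K=\bigcup_{f,g\in\mathcal F,\ f\ne g}\{z:f(z)=g(z)\}.$$

Each set in this union is empty or a proper affine subspace.

Now let $y\notin\mathcal K$, and let $S$ be the pattern of any solution at $y$. Each $g\in\mathcal F\setminus\{f_S\}$ has $g(y)\ne f_S(y)=\hat\mu(y)$. Since $\hat\mu$ is continuous and $\mathcal F$ is finite, there is a neighborhood of $y$ in which $\hat\mu$ agrees with none of these $g$ at any point. On that neighborhood it must equal $f_S$.

*(c)* By (b), off the null set $\mathcal K$,

$$\nabla\cdot\hat\mu(y)=\mathrm{tr}\,P_{S(y)}=\dim XV_{S(y)}.$$

The left side is locally constant there, so the right side is Lebesgue measurable however the solutions are chosen. By (a), identity (2) applies to each $\hat\mu_i$. Summing over $i$ gives the claim.

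*(d)* Let $b$ be an extreme solution with pattern $S$, and suppose $v\in V_S$ has $Xv=0$. Then $\lambda\ell_S(v)=0$ by (4). By Lemma 1, both $b+tv$ and $b-tv$ are solutions for small $t>0$, so $v=0$. Hence $X$ is injective on $V_S$. □

## B Appendix: Proofs of the counts

By parts (c) and (d) of Theorem 1, $\mathrm{df}(\lambda)=E[\dim V_S]$, where $S$ is the pattern of $\hat\beta(Y)$. The conditions that define $V_S$ are as follows.

- If group $k$ is inactive, then $S_k$ contains both $e_j$ and $-e_j$ for each $j\in\mathcal G_k$. The condition is $v_{\mathcal G_k}=0$.
- If group $k$ is active, then $S_k=\{\mathrm{sign}(\hat\beta_j)e_j:j\in\mathcal R_{k,\lambda}\}$. The condition is that $\mathrm{sign}(\hat\beta_j)v_j$ be constant over $j\in\mathcal R_{k,\lambda}$.

**Proof of Corollaries 1 and 2:** For disjoint groups, an inactive group contributes no parameter. An active group contributes one for $\mathcal R_{k,\lambda}$ and one for each index of $\mathcal U_{k,\lambda}$. This proves Corollary 2. For $K=1$ it gives the first equality of Corollary 1, because $\mathcal U_\lambda$ is empty when $\hat\beta=0$. The Lipschitz claim is Theorem 1(a).

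It remains to show that $\hat\beta(y)=0$ exactly when $\|X'y\|_1\le\lambda$. This inequality says that $y'Xv\le\lambda\|v\|_\infty$ for all $v$, which follows from (3) if $\hat\beta(y)=0$. Conversely, if it holds, the objective at $v$ minus the objective at $0$ is

$$\tfrac12\|Xv\|^2-y'Xv+\lambda\|v\|_\infty\ge0,$$

so $0$ is a solution. Every solution $b$ then has $Xb=0$ and $\lambda\|b\|_\infty=0$. Since $\lambda>0$ or $X$ has full column rank, $b=0$. □

**Proof of Corollary 3:** The conditions for the active groups say that $\mathrm{sign}(\hat\beta_j)v_j$ is constant on the union of the sets $\mathcal R_{k,\lambda}$ in each component. These $m_\lambda$ unions are disjoint from one another. They also avoid the inactive groups, because $\hat\beta_j\ne0$ on them. So each contributes one parameter. An inactive group has $\mathcal R_{k,\lambda}=\mathcal G_k$, and its coordinates vanish. The remaining $u_\lambda$ coordinates are unconstrained. □
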